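# Holographic Features at Nondifferentiable Stationary Points: Optimal Exponents for One Hidden Layer with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zinkevich, Davies and Schuurmans proved that a stationary network with homogeneous activations agrees, on its training data, with the optimal linear model on the derivative features of any ordered cut. Their theorem requires differentiability at every training example. We study what remains without it. At any depth, agreement stays exact if the features are generalized gradients chosen using the labels. Our main result concerns the features that backpropagation returns. Take one hidden layer with idle nodes removed, $m$ inputs from a log-concave density, and bounded labels, predictions and per-example excess losses. With high probability, at every stationary point, refitting lowers the average loss by $\tilde O(1/m)$ if the network has a skip connection and by $\tilde O(1/\sqrt m)$ otherwise. The refit also matches the network on new inputs at these rates, in truncated mean square. No regularization, separation or conditioning is assumed. For squared loss the constants are polynomial in width and dimension; for other exponential families they are exponential in a power of the width. Both exponents of $m$ are optimal for worst-case labels, and with two hidden layers the gap need not vanish.

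## 1 INTRODUCTION

One way to describe what a network has learned is to treat the derivative of its output with respect to each parameter as a feature. Zinkevich, Davies and Schuurmans [15, Theorems 23 and 24] showed that these features are *holographic*. Suppose that the activations are homogeneous and the gradient of the loss is zero. Then the optimal generalized linear model on the features of an ordered cut, or on all the features, makes the same training predictions as the network.

That theorem assumes that the parameters are *total*: the output is differentiable in them at every training example. For relu networks this is a real restriction, because a minimum can hold examples exactly at the kinks of its nodes [8, 14]. The authors of [15] devote two appendices to differentiability, and report that it causes little trouble in experiments. Kawaguchi, Huang and Kaelbling [7] extended the optimality statement to general architectures and to larger feature sets. They also assume differentiability, and they leave the nondifferentiable case to future work.

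This paper makes three contributions.

1. At any depth, we replace totality by nonsmooth stationarity, and ordered cuts by a larger class of cuts (Theorem 3). This contains the holographic conclusions of the two theorems of [15]. At a kink, however, the features must be chosen using the labels.
2. For one hidden layer, log-concave inputs and bounded fits, we show that this choice matters little (Theorem 5, the main result). Any convention at the kinks gives holography up to an error $\tilde O(1/m)$ with a skip connection, and $\tilde O(1/\sqrt m)$ without one. The bound is uniform over labels and over stationary networks with no idle nodes, and it extends from the training data to new inputs.
3. We construct local minima showing that neither exponent can be improved, and that the conclusion fails with two hidden layers (Theorem 6).

The closest nonsmooth results adapt the features or constrain the linear model. Lyu and Li [9] extended Euler's identity to generalized gradients, and related KKT points of the margin problem to a support vector machine on suitably chosen ones. Theorem 3 is a short application of their idea and of node rescaling [11]. Wang, Lacotte and Pilanci [13] showed that Clarke stationary points of regularized two-layer networks solve a convex program whose constraints keep each example on its side of each node, or on the kink. Mishkin, Sahiner and Pilanci [10] compared constrained and unconstrained programs by adding nodes, with regularized bounds that depend on conditioning. In Theorem 5 the network stays fixed and the linear model is unconstrained, as in [15]. We know of no earlier bound for this comparison at nondifferentiable points that is free of conditioning.

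Our proof restricts the network to random lines and groups nearby nodes. Both devices appear in work on learning shallow networks under Gaussian inputs [3, 4, 5]. Here they are applied to discontinuous features with unbounded coefficients, so nearby nodes cannot simply be merged at small cost.

## 2 PRELIMINARIES

We keep the setting of [15]. There are examples $(x_i,y_i)$, $i=1,\dots,m$, and a full, minimal, one-dimensional exponential family $p$. Its normalization function $A_p$ is smooth, with $A_p''>0$. The loss of a model $M$ is
$$L(M)=\sum_i\ell_p(y_i,M(x_i)),\qquad \ell_p(y,\hat y)=A_p(\hat y)-y\hat y .$$
The Gaussian family has $A_p(\hat y)=\hat y^2/2$, which gives squared loss. The *residuals* of $M$ are $r_i=A_p'(M(x_i))-y_i$. By strict convexity, every model $N$ satisfies
$$L(N)\ge L(M)+\sum_i r_i\,(N(x_i)-M(x_i)),\tag{1}$$
with equality only if $N$ equals $M$ on the training data. A *linear model* is a linear combination of given features.

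A network $M_w$, $w\in\mathbb R^S$, is a directed acyclic graph with input nodes and one output node. Each non-input node applies a homogeneous activation to the weighted sum of its predecessors. Homogeneous means $a(tz)=ta(z)$ for $t\ge0$. Each edge carries a fixed weight or a parameter $w_s$, which may be shared. Biases are edges from a constant input.

Fix $S'\subseteq S$ and regard $M_w(x)$ as a locally Lipschitz function of the parameters in $S'$. Its Clarke generalized gradient $\partial M_w(x)$ is the convex hull of the limits of gradients at nearby points of differentiability.

**Definition 1** *The network $M_w$ is stationary on $S'$ if there are $g_i\in\partial M_w(x_i)$ with $\sum_i r_ig_i=0$. It is stationary if this holds for $S'=S$.*

The generalized gradient of the loss is contained in $\sum_i r_i\,\partial M_w(x_i)$ [6, Theorem 2.3.9]. Hence Definition 1 covers every Clarke stationary point, and in particular every local minimum.

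## 3 EXACT HOLOGRAPHY AT ANY DEPTH

We first identify the property of a cut that the argument uses.

**Definition 2** *The set $S'$ contains a signed cut if there are $\kappa\in\mathbb R^S$, vanishing outside $S'$, and a real function $\varphi$ on the nodes such that:*

1. *$\varphi$ is $0$ on the inputs and $1$ on the output;*
2. *for each edge $(u,v)$, $\varphi(v)-\varphi(u)$ is $\kappa_s$ if the edge carries $w_s$, and $0$ if its weight is fixed.*

For the ordered and well-behaved cuts of [15], let $\varphi$ be the indicator of the top part. Definition 2 also permits edges that cross from the top back to the bottom.

**Theorem 3** *Suppose that $S'$ contains a signed cut. Choose any $g_i\in\partial M_w(x_i)$ as the feature vector of example $i$. Then:*

1. *the linear model with coefficients $(\kappa_sw_s)_{s\in S'}$ equals $M_w$ on the training data;*
2. *this model is optimal if and only if $\sum_ir_ig_i=0$, and in that case every optimal linear model equals $M_w$ on the training data.*

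*Thus some choice of generalized gradients is holographic exactly when $M_w$ is stationary on $S'$.*

If $S'$ is total, the ordinary gradients are a permitted choice, and we recover the conclusions of [15]. Otherwise the right choice depends on the residuals, and backpropagation need not return it.

## 4 BACKPROPAGATION FEATURES

We now consider networks with $n$ hidden nodes on $\mathbb R^d$:
$$M_w(x)=F_0(x)+\sum_{j=1}^n v_j\,a(z_j(x)),\qquad a(z)=\max(z,0)-\gamma z .\tag{2}$$
Every nonlinear homogeneous activation is a multiple of such an $a$, and $\gamma=0$ gives the relu. The parameters are the $v_j$ and the coefficients of the affine functions $z_j$ and $F_0$. With a *skip connection*, $F_0$ is an arbitrary affine function. Without one, it is an arbitrary constant.

A gate vector $\theta\in\mathbb R^n$ is *admissible* at $x$ if $\theta_j=\mathbf 1[z_j(x)>0]$ whenever $z_j(x)\ne0$. Write $\tilde x=(x,1)$. Given an admissible $\theta(x)$ for every $x$, the *backpropagation features* are:

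1. the constant $1$, and the coordinates of $x$ if there is a skip connection;
2. the activations $a(z_j(x))$;
3. the coordinates of $v_j(\theta_j(x)-\gamma)\tilde x$.

The usual implementation sets $\theta_j=0$ at a kink. For every convention $(\theta_j-\gamma)z_j=a(z_j)$, so the coefficients $\kappa_sw_s$ of any signed cut reproduce $M_w$ everywhere. What is in question is whether that linear model is close to optimal.

**Definition 4** *The network (2) is reduced if every $v_j$ is nonzero and every $z_j$ is nonconstant. A model $M$ is $B$-bounded if, for all $i$, the quantities $|y_i|$, $|M(x_i)|$ and $\ell_p(y_i,M(x_i))-\inf_{\hat y}\ell_p(y_i,\hat y)$ are at most $B$.*

Any network can be reduced by deleting its idle nodes and adjusting the output bias. This preserves its predictions and its stationarity.

**Theorem 5** *Given $p$, $\gamma$ and $B\ge1$, there is a constant $C$ with the following property. Let $x_1,\dots,x_m$ be independent samples from any log-concave density on $\mathbb R^d$, and let $\delta\in(0,1)$. Put $\alpha=1$ with a skip connection and $\alpha=1/2$ without one, and define*
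$$K=\big\lceil 2000\,n\,(d+\ln(8m/\delta))\big\rceil,\qquad 
\varepsilon=\begin{cases}CK^{48}\,m^{-\alpha}&\text{for the Gaussian family,}\\ K^{Cn^2}m^{-\alpha}&\text{for other families.}\end{cases}$$
*With probability at least $1-\delta$, the following holds for all labels, all reduced, $B$-bounded, stationary networks (2), and all admissible gates. Every linear model $N$ on the backpropagation features with $L(N)\le L(M_w)$ satisfies:*

1. *$\frac1m\big(L(M_w)-L(N)\big)\le\varepsilon$;*
2. *$\frac1m\sum_i\min\{(N(x_i)-M_w(x_i))^2,1\}\le\varepsilon$, and for the Gaussian family the truncation can be omitted;*
3. *$\mathbb E\min\{(N(x)-M_w(x))^2,1\}\le\varepsilon$ for a new input $x$ from the same density.*

*In particular, these bounds hold for every optimal linear model on the features of a set containing a signed cut.*

The weights, the coefficients of $N$ and the angles between nodes are unrestricted. We have not optimized the exponent $48$, and the bounds are informative only when $m$ is large relative to the network.

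At most $nd$ examples lie on kinks, so only a few rows of the feature matrix are affected by the convention. This does not prove the theorem. A linear model can put enormous coefficients on nearly dependent features, and Theorem 6 shows that two such rows can change the total loss by order $\sqrt m$.

The main step is Lemma 9. It shows that a linear model which is bounded on most inputs is a sum of two kinds of terms. Terms of the first kind are bounded on a convex set containing all the data, for every choice of gates in $[0,1]$. Terms of the second kind vanish outside a set of small probability. Stationarity controls the first kind, and the second kind affects few examples.

## 5 LIMITS OF HOLOGRAPHY

The next result shows that the skip connection and the depth both matter. The *first cut* consists of the edges leaving the input nodes, including the constant input.

**Theorem 6** *Take the Gaussian family, relu activations, and inputs uniform on a cube. There are constants $B,c>0$ such that, in each case below, with probability tending to one as $m\to\infty$, there are labels and a $B$-bounded local minimum $M_w$ with the following property. The optimal linear model $N$ on the backpropagation features of the first cut has $\frac1m(L(M_w)-L(N))$ at least:*

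1. *$c/m$, for a reduced network (2) with a skip connection, $d=n=1$, and gate $0$ at kinks;*
2. *$c/\sqrt m$, for a reduced network (2) without a skip connection, $d=2$, $n=3$, and gate $0$ at kinks;*
3. *$c$, for $d=2$, two hidden layers of widths $2$ and $1$, a skip connection, and any prescribed constant gate at kinks.*

## 6 CONCLUSION

Totality can be removed from the holographic theorem at any depth if the features at kinks are chosen to witness stationarity. For one hidden layer with log-concave inputs and bounded fits, any choice will do asymptotically, and we have determined the worst-case exponent of the error. For two hidden layers, no constant convention always works. We do not know the optimal dependence on $n$ and $d$, or whether it is polynomial for the Bernoulli family.

## A PROOF FOR SIGNED CUTS

This appendix proves Theorem 3.

**Proof:** Replace each $w_s$ by $e^{t\kappa_s}w_s$. By induction along the graph, the value of node $v$ is multiplied by $e^{t\varphi(v)}$, so the output is multiplied by $e^t$. Wherever $M_w(x)$ has a gradient $g$ in the parameters $S'$, differentiating at $t=0$ gives
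$$\sum_{s\in S'}\kappa_sw_sg_s=M_w(x).$$
This identity passes to limits and convex combinations. It therefore holds for every $w$ and every $g\in\partial M_w(x)$, which proves item 1.

The loss of a linear model is differentiable and convex in its coefficients. At the coefficients of item 1 its gradient is $\sum_ir_ig_i$, so they are optimal exactly when this vector is zero. In that case the sum in (1) vanishes for every linear model $N$, and the equality case of (1) completes item 2. ∎

## B LOG-CONCAVE INPUTS

This appendix collects what we need about the input density $f$, which we take to be upper semicontinuous. Put
$$\Lambda=2(d+\ln(8m/\delta)),\qquad \lambda=\frac1{4\Lambda},\qquad D=\{x:f(x)\ge e^{-\Lambda}\max f\}.$$
Then $K\ge1000n\Lambda$, and $D$ is compact and convex. If $x^*$ maximizes $f$, log-concavity gives
$$\Pr[x\notin D]\le e^{-\Lambda/2}\int\sqrt{f(x)f(x^*)}\,dx\le e^{-\Lambda/2}\int f\Big(\frac{x+x^*}2\Big)dx\le\frac{\delta}{8m}.\tag{3}$$
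Let $\pi$ be the input distribution conditioned on $D$, and write $\|V\|_U=\sup_U|V|$. The second part of the next lemma is a weak form of a standard anticoncentration inequality [2].

**Lemma 7**

1. *For Borel $E\subseteq D$, $b\in D$ and $0\le t\le\lambda$, we have $\pi((1-t)E+tb)\ge\pi(E)/2$.*
2. *For convex $U\subseteq D$ with $\pi(U)>0$, nonzero affine $V$ and $\epsilon\ge0$,*
$$\pi\{x\in U:|V(x)|\le\epsilon\|V\|_U\}\le24\Lambda\epsilon\,\pi(U).\tag{4}$$

**Proof:** For item 1, we have $f((1-t)x+tb)\ge e^{-t\Lambda}f(x)$ and $(1-t)^de^{-t\Lambda}\ge\frac78\cdot\frac34$.

For item 2, we may assume that $\epsilon>0$, that $U$ is closed, and that $V(b)=\|V\|_U=1$ for some $b\in U$. Contract the set in (4) toward $b$ with $t=0,3\epsilon,6\epsilon,\dots$, up to $\lambda$. On each image $|V-t|\le\epsilon$, so the images are disjoint subsets of $U$. There are at least $\lambda/(3\epsilon)$ of them, and item 1 applies to each. ∎

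Given nonconstant affine $z_1,\dots,z_n$, a *gated affine function* is an expression
$$h(x,\theta)=F(x)+\sum_j\theta_jF_j(x)$$
with $F$ and the $F_j$ affine. We write $h(x)$ for its value at $\theta_j=\mathbf 1[z_j(x)>0]$. The *hyperplanes* are the sets $\{z_j=0\}$. Let $\#E$ be the number of examples in a set $E$.

**Lemma 8** *With probability at least $1-\delta$, all examples lie in $D$, no $d+1$ of them lie on a common hyperplane, and the following holds. For all $z_1,\dots,z_n$, all gated affine $h$, all $Q\ge0$, and every $E\subseteq D$ that agrees with $D\cap\{|h|>Q\}$ off the hyperplanes,*
$$\#E\le2m\pi(E)+K^2,\qquad m\pi(E)\le2\,\#E+K^2.\tag{5}$$

**Proof:** General position holds almost surely. By (3), all examples lie in $D$ except with probability $\delta/8$. Condition on this event, so that they are independent samples from $\pi$.

We use the relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1]. For a class of sets with growth function $G$, put $T=\ln G(2m)+\ln(16/\delta)$. With probability at least $1-\delta/2$, all sets in the class satisfy
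$$\#E-m\pi(E)\le2\sqrt{T\,\#E},\qquad m\pi(E)-\#E\le2\sqrt{T\,m\pi(E)}.$$
These give (5) with $4T$ in place of $K^2$.

Apply this to the sets $\{|h|>Q\}$. On $2m$ points the gates have at most $(2m+1)^{n(d+1)}$ patterns. Given the pattern, each condition $\pm h-Q>0$ is linear in $(n+1)(d+1)+1$ coefficients. Hence $G(2m)\le(2m+1)^{12nd}$ and $4T\le16n\Lambda^2$. Modifying a set on the hyperplanes changes its count by at most $nd$, and $16n\Lambda^2+2nd\le K^2$. ∎

## C A DECOMPOSITION OF GATED AFFINE FUNCTIONS

This appendix is deterministic. Node $j$ has two *sides*, $\{z_j>0\}$ and $\{-z_j>0\}$, whose *variables* are $\theta_j$ and $1-\theta_j$. A *switch* $\chi(\theta)$, together with its *wedge* $W$, is one of the following:

1. the variable of a side $\{z>0\}$, with $W=D\cap\{z\ge0\}$;
2. the difference of the variables of sides $\{z>0\}$ and $\{z'>0\}$, with $W=D\cap\{zz'\le0\}$.

There are at most $6n^2$ switches. If $\theta\in[0,1]^n$ is admissible at $x\in D$, then
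$$|\chi(\theta)|\le\mathbf 1[x\in W],\tag{6}$$
with equality off the hyperplanes. In particular, (5) applies to wedges.

**Lemma 9** *Let $h$ be gated affine, and suppose that $\pi(|h|>Q)\le\eta$, where $Q\ge0$ and $0<\eta\le K^{-10}$. There are switches $\chi_t$ with wedges $W_t$, and affine functions $V_t$, such that:*

1. *$h(x,\theta)=V_0(x)+\sum_{t=1}^n\chi_t(\theta)V_t(x)$ for all $x$ and all $\theta\in\mathbb R^n$;*
2. *for each $t\ge1$, either $\pi(W_t)\le K^{10}\eta$ or $\|V_t\|_{W_t}\le K^{10}Q$;*
3. *$\|V_0\|_D\le K^{10}Q$.*

**Proof:** We group the nodes, order each group along a random segment, and sum by parts in that order.

*Step 1: cells.* The hyperplanes cut $D$ into relatively open convex cells. On a cell $U$, the function $h$ agrees with an affine function $h_U$. Call $U$ *good* if $\|h_U\|_U\le48\Lambda Q$, and *bad* otherwise. By (4), $|h|>Q$ on at least half the measure of each bad cell. The bad cells therefore have total measure at most $2\eta$.

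*Step 2: groups.* Let $\nu_j\le1/2$ be the measure of the smaller side of node $j$. Let $\Delta(j,k)$ be the least measure of the symmetric difference of a side of $j$ and a side of $k$. This is a pseudometric, and $|\nu_j-\nu_k|\le\Delta(j,k)$. Link $j$ and $k$ if $\Delta(j,k)\le K^{-5}\min(\nu_j,\nu_k)$, and call the connected components *groups*.

In each group $G$ fix a node $o$ with smaller side $H_o$, and put $\nu=\nu_o$. Following links, we find for $j\in G$ that
$$\nu/2\le\nu_j\le2\nu,\qquad\Delta(j,o)\le2nK^{-5}\nu .$$
For $j\in G$ and $k\notin G$ we have $\Delta(j,k)>K^{-5}(\nu_j-\Delta(j,k))$, so
$$\Delta(j,k)\ge K^{-5}\nu/4.\tag{7}$$

If $\nu\le K^9\eta$, let $H_j$ be the smaller side of each $j\in G$. Otherwise choose $H_j$ with $\pi(H_j\triangle H_o)\le2nK^{-5}\nu$. Let $\xi_j$ be the variable of $H_j$, and define affine functions $V_0$ and $F'_j=\pm F_j$ by
$$h(x,\theta)=V_0(x)+\sum_j\xi_jF'_j(x).$$
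We will rewrite each sum $\sum_{j\in G}\xi_jF'_j$ as a sum of $|G|$ terms $\chi V$ satisfying
$$\pi(W)\le2K^9\eta\quad\text{or}\quad\|V\|_W\le2K^9Q.\tag{8}$$
If $\nu\le K^9\eta$, the original terms already qualify. In Steps 3 to 6 we fix a group with $\nu>K^9\eta$.

*Step 3: a segment.* Write $H_o=\{z>0\}$, scaled so that $\max_Dz=z(b^+)=1$ with $b^+\in D$. Put
$$\tau=\frac1{100\Lambda},\qquad\rho=K^{-3},\qquad D^+=D\cap\{z\ge-\tau\},\qquad D^0=D\cap\{0\le z\le\rho\}.$$
Contraction toward $b^+$ with $t=\lambda$ maps $D^+$ into $H_o$, so $\pi(D^+)\le2\nu$. The distribution function of $z$ under $\pi$ is log-concave [12], and takes the values $1-\nu$ at $0$ and $1$ at $1$. Hence
$$\pi(D^0)\ge(1-\nu)^{1-\rho}-(1-\nu)\ge\rho\nu/2 .$$
By (4), $\pi(|z|\le\tau)<1/2\le\pi(z\le0)$. Thus $D\cap\{z<-\tau\}$ has nonempty interior. Choose $b^-$ in this set so that $b^+-b^-$ is parallel to none of the hyperplanes.

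Let $b^0$ be the zero of $z$ on $[b^-,b^+]$. Let $u$ be the multiple of $b^+-b^-$ along which $z$ has derivative $1$. Draw $X$ from $\pi$ conditioned on $D^0$, and define
$$x(s)=(1-\lambda)X+\lambda b^0+su .$$
For $|s|\le3\rho\le\lambda\tau$, the point $b^0+su/\lambda$ lies on $[b^-,b^+]$. So $x(s)\in D$, and Lemma 7 gives
$$\Pr[x(s)\in E]\le\frac{4\pi(E)}{\rho\nu}\quad\text{for all Borel }E.\tag{9}$$

Let $\hat z_j$ be the multiple of $z_j$ with derivative $1$ along $u$. Define the *crossing time* $s_j$ by $\hat z_j(x(s))=s-s_j$. Note that $\hat z_o=z$ and $s_o\in[-\rho,0]$. We claim that some $X$ has all of these properties:

- **(a)** $\|\hat z_j-\hat z_k\|_{D^+}\le K^2|s_j-s_k|$ for all nodes $j,k$.
- **(b)** For $j\in G$, $|s_j|<2\rho$ and $H_j=\{\hat z_j>0\}$.
- **(c)** The set of $s\in[-3\rho,3\rho]$ with $x(s)$ in a bad cell has length at most $100\eta/\nu$.

For (a), suppose $V=\hat z_j-\hat z_k$ is nonzero. It is constant along $u$. Put $\tilde V(x)=V((1-\lambda)x+\lambda b^0)$, so that $|\tilde V(X)|=|s_j-s_k|$. For any $x\in D^+$, one of the segments $[x,b^\pm]$ meets $\{z=0\}$ at a point $x'=tx+(1-t)b^\pm$ with $t\ge\tau/(1+\tau)$. Since $V(b^\pm)=V(b^0)=\tilde V(b^0)$,
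$$\tilde V(x')=(1-\lambda)t\,V(x)+(1-(1-\lambda)t)\,\tilde V(b^0).$$
Both $x'$ and $b^0$ lie in $D^0$, and $(1-\lambda)t\ge\tau/2$. Therefore $\|V\|_{D^+}\le(4/\tau)\|\tilde V\|_{D^0}$. By (4) on $D^0$, this pair violates (a) with probability at most $96\Lambda/(\tau K^2)<0.01/n^2$. So (a) fails with probability less than $0.01$.

Property (b) holds if both points $x(\pm2\rho)$ avoid the hyperplanes and all $H_j\triangle H_o$ with $j\in G$. By (9), it fails with probability at most $16n^2K^{-2}<0.01$. Also by (9), the length in (c) has expectation at most $48\eta/\nu$, so (c) fails with probability at most $0.48$. This proves the claim. Fix such an $X$.

*Step 4: wedges.* Suppose $|s_j|\le3\rho$. By (a), $\|\hat z_j-z\|_{D^+}\le4/K<\tau/2$. Thus $\hat z_j(b^+)\ge1/2$, and $\hat z_j<0$ on $D\cap\{z=-\tau\}$. Convexity now gives $D\cap\{\hat z_j\ge0\}\subseteq D^+$.

If also $|s_k|\le3\rho$, the wedge $W_{jk}=D\cap\{\hat z_j\hat z_k\le0\}$ lies in $D^+$. On this wedge $|\hat z_j|\le|\hat z_j-\hat z_k|$. By (a), and then (4) on $D^+$,
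$$\|\hat z_j\|_{W_{jk}}\le K^2|s_j-s_k|,\qquad\pi(W_{jk})\le\tfrac1{10}K^3\nu\,|s_j-s_k|.\tag{10}$$
It follows that
$$|s_j-s_k|>K^{-8}\qquad\text{for }j\in G,\ k\notin G.\tag{11}$$
Indeed, if $|s_k|\le3\rho$ this is a consequence of (7) and (10), and otherwise it is a consequence of (b).

*Step 5: extension from a good cell.* Let $I\subseteq[-3\rho,3\rho]$ be a nonempty open interval that contains no crossing time and has $s_j$ as an endpoint. The points $x(s)$, $s\in I$, lie in one cell $U(I)$. Suppose that it is good. We show that, for $J\ge K^2$,
$$x\in D^+,\quad|\hat z_j(x)|\le J|I|\quad\Longrightarrow\quad|h_{U(I)}(x)|\le JKQ/2.\tag{12}$$
Let $x^\circ$ be the image of the midpoint of $I$. Every node $k$ has $|I|\le2|\hat z_k(x^\circ)|$ and $|s_k-s_j|\le2|\hat z_k(x^\circ)|$. By (a),
$$|\hat z_k(x)|\le J|I|+K^2|s_k-s_j|\le4J|\hat z_k(x^\circ)|.$$
So every $\hat z_k$ has the same sign at $x^\circ+(x-x^\circ)/(5J)$ as at $x^\circ$, and both points lie in $U(I)$. Affine extrapolation gives $|h_{U(I)}(x)|\le10J\cdot48\Lambda Q$, which implies (12).

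*Step 6: summation by parts.* Order all nodes by crossing time, breaking ties arbitrarily. Split $G$ into maximal runs of consecutive nodes. Label one run $1,\dots,q$, and put $V_t=F'_1+\dots+F'_t$. Then
$$\sum_{j=1}^q\xi_jF'_j=\sum_{t=1}^{q-1}(\xi_t-\xi_{t+1})V_t+\xi_qV_q .$$
Define $I_t=(s_t,s_{t+1})$ for $0<t<q$, and
$$I_0=(s_1-K^{-8},s_1),\qquad I_q=(s_q,s_q+K^{-8}).$$
By (11), none of these intervals contains a crossing time. Whenever $t\ge1$ and $I_t$ is nonempty, exactly $\xi_1,\dots,\xi_t$ change between $I_0$ and $I_t$, each from $0$ to $1$. Hence
$$V_t=h_{U(I_t)}-h_{U(I_0)}.$$

Since $100\eta/\nu<K^{-8}$, property (c) shows that $U(I_0)$ and $U(I_q)$ are good. Moreover $|\hat z_j|\le2$ on $D^+$ for $j\in G$. So (12) with $J=2K^8$ bounds both of their affine functions by $K^9Q$ on $D^+$. The wedge of $\xi_q$ lies in $D^+$, so the last term satisfies (8).

Now let $0<t<q$. If $I_t$ is nonempty and its cell is good, apply (10), and (12) with $J=K^2$. They give $\|V_t\|_{W_{t,t+1}}\le K^3Q+K^9Q$. Otherwise $|I_t|\le100\eta/\nu$ by (c), and (10) gives $\pi(W_{t,t+1})\le10K^3\eta$. In both cases (8) holds. Collecting all runs and all groups proves items 1 and 2.

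*Step 7: the affine term.* Remove the hyperplanes, the set $\{|h|>Q\}$, and every $W_t$ of measure at most $2K^9\eta$. This removes measure at most $3nK^9\eta\le1/2$. On the rest of $D$, (6) and (8) give $|V_0|\le3nK^9Q$. By (4), $\|V_0\|_D\le144n\Lambda K^9Q\le K^{10}Q$. ∎

## D PROOFS FOR BACKPROPAGATION FEATURES

This appendix proves Theorem 5. We work on the event of Lemma 8. Constants denoted $C$ depend only on $p$, $\gamma$ and $B$. In particular $|r_i|\le C$.

### D.1 APPROXIMATE CALIBRATION

For affine $V$, put $R(V)=\sum_ir_iV(x_i)$. Stationarity in $F_0$ gives $R(1)=0$, and gives $R=0$ if there is a skip connection.

Near $w$, the output on $x_i$ is a continuous selection of the smooth functions obtained by freezing the gates at admissible values in $\{0,1\}^n$. Their gradients are affine in the gates. Each $g_i$ in Definition 1 is therefore the backpropagation gradient for some admissible $\theta_i\in[0,1]^n$. These gates need not be the ones used for the features.

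Since $v_j\ne0$, stationarity in $z_j$ gives $\sum_ir_i(\theta_{ij}-\gamma)V(x_i)=0$ for every affine $V$. For a switch $\chi$, put $\chi^*=\chi(\gamma,\dots,\gamma)$. As $\chi$ is affine in $\theta$,
$$\sum_ir_i\chi(\theta_i)V(x_i)=\chi^*R(V).\tag{13}$$
The number $\chi^*$ belongs to $\{0,\gamma,1-\gamma,\pm(1-2\gamma)\}$. Call $\chi$ *unbalanced* if $\chi^*\ne0$; at least one switch is unbalanced. The *size* of a switch is $m\pi(W)$. Let $\omega_*$ be the maximum of $K^2$ and the least size of an unbalanced switch.

Fix a linear model $N$, and put $h_i=N(x_i)-M_w(x_i)$. Off the hyperplanes, $N-M_w$ is given by a gated affine function of the form
$$h(x,\theta)=F_*(x)+\sum_j(\theta_j-\gamma)F_j(x),\qquad R(F_*)=0,\tag{14}$$
where $F_*$ is constant if there is no skip connection.

**Lemma 10** *Let $k$ be an integer with $K^2\le k\le m/(3K^{10})$, and let $Q$ be the $k$th largest of the $|h_i|$. Call a switch light if its size is at most $3K^{10}k$. Let $\omega$ be the maximum of $K^2$ and the sizes of all light switches. Put $e=0$ if there is a skip connection or $\omega_*>3K^{10}k$, and $e=1$ otherwise. Then there is a set $\Omega$ of at most $4n\omega$ examples such that*
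$$\Big|\sum_{i\notin\Omega}r_ih_i\Big|\le CK^{12}Q\Big(\omega+e\,\frac{\omega_*m}{k}\Big).\tag{15}$$

**Proof:** Apply (5) to $D\cap\{|h|>Q\}$ with the hyperplanes removed. It gives $\pi(|h|>Q)\le3k/m$, so Lemma 9 applies with $\eta=3k/m$. Call a term of that decomposition *heavy* if its switch is not light. Heavy terms satisfy $\|V_t\|_{W_t}\le K^{10}Q$.

Let $\Omega$ consist of the examples on the hyperplanes or in the wedges of the light terms. By (5), $|\Omega|\le nd+3n\omega\le4n\omega$. Define
$$\bar h_i=V_0(x_i)+\sum_{t\text{ heavy}}\chi_t(\theta_i)V_t(x_i),\qquad V^*=V_0+\sum_{t\text{ heavy}}\chi_t^*V_t .$$
By (6), $\bar h_i=h_i$ outside $\Omega$, and $|\bar h_i|\le2nK^{10}Q$ for all $i$. By (13), $\sum_ir_i\bar h_i=R(V^*)$. Hence
$$\Big|\sum_{i\notin\Omega}r_ih_i\Big|\le|R(V^*)|+CK^{12}Q\omega .$$

With a skip connection, $R(V^*)=0$. If $\omega_*>3K^{10}k$, no light switch is unbalanced. Evaluating the decomposition at $\theta=(\gamma,\dots,\gamma)$ then gives $V^*=F_*$, and again $R(V^*)=0$ by (14).

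It remains to treat $e=1$. For a heavy term, (4) on $D$ gives
$$\|V_t\|_D\le\frac{24\Lambda K^{10}Q}{\pi(W_t)}\le\frac{8\Lambda Qm}k .$$
Together with $\|V_0\|_D\le K^{10}Q\le Qm/k$, this yields $\|V^*\|_D\le CKQm/k$. Now apply (13) to $V^*$ and an unbalanced switch of least size. Its wedge contains at most $3\omega_*$ examples, so $|R(V^*)|\le C\omega_*\|V^*\|_D$. This proves (15). ∎

### D.2 THE MAIN THEOREM

Recall that Theorem 5 bounds the gain in loss, the training discrepancy and the test discrepancy of every $N$ with $L(N)\le L(M_w)$.

**Proof:** *Items 1 and 2 for the Gaussian family.* Write $\|h\|^2=\sum_ih_i^2$. We claim that
$$\Big|\sum_ir_ih_i\Big|\le T\|h\|,\qquad T=CK^{24}m^{(1-\alpha)/2}.\tag{16}$$
If $m<K^{46}$, this follows from the Cauchy–Schwarz inequality. Otherwise use Lemma 10, together with
$$Q\le\frac{\|h\|}{\sqrt k},\qquad\omega\le3K^{10}k,\qquad\Big|\sum_{i\in\Omega}r_ih_i\Big|\le C\sqrt{|\Omega|}\,\|h\|.$$
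First take $k=K^2$. If $e=0$, we obtain the bound $CK^{23}\|h\|$. If $e=1$, there is no skip connection and $\omega_*\le3K^{12}$. In that case take $k=\lceil\sqrt m\rceil$ instead. Then $\omega+\omega_*m/k\le9K^{12}\sqrt m$, and we obtain $CK^{24}m^{1/4}\|h\|$. This proves (16).

Now $L(N)-L(M_w)=\sum_ir_ih_i+\frac12\|h\|^2\le0$. Therefore $\|h\|\le2T$ and $L(M_w)-L(N)\le T^2/2$, which gives items 1 and 2.

*Items 1 and 2 for a general family.* Let $\psi(t)=\min(t^2,|t|)$. There is a constant $\beta>0$ such that
$$A_p(\hat y+t)-A_p(\hat y)-A_p'(\hat y)t\ge\beta\psi(t)\qquad\text{whenever }|\hat y|\le B.$$
For $|t|\le1$ this follows from $A_p''>0$, and for larger $|t|$ from convexity.

Let $\Gamma$ be $K^{12}$ times a sufficiently large integer constant. Call an integer $k\ge\Gamma K^2$ *clear* if no switch has size in $(k/\Gamma,\,3K^{10}k]$. A clear $k$ has $\omega\le k/\Gamma$. For any integer $k_0\ge\Gamma K^2$, one of the numbers
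$$k_0(3K^{10}\Gamma)^i,\qquad 0\le i\le6n^2,$$
is clear, because their intervals are disjoint and there are at most $6n^2$ switches.

Obtain a clear $k_1$ in this way from $k_0=\Gamma K^2$. If $e=0$ for $k_1$, put $k=k_1$. Otherwise there is no skip connection, and clearness gives $\omega_*\le k_1/\Gamma$. In that case obtain a clear $k$ from $k_0=k_1\lceil\sqrt m\rceil$. In both cases,
$$\omega+e\,\omega_*m/k\le2k/\Gamma,\qquad k\le K^{Cn^2}m^{1-\alpha}.$$

If $k>m/(3K^{10})$, a larger constant in the definition of $\varepsilon$ makes $\varepsilon\ge B$, and all three items are immediate. Otherwise Lemma 10 applies. By the choice of $\Gamma$, we have $|\Omega|\le k/2$, and the right side of (15) is at most $\beta kQ/4$.

Put $\Psi=\sum_{i\notin\Omega}\psi(h_i)$. At least $k/2$ examples outside $\Omega$ have $|h_i|\ge Q$, so $\Psi\ge k\psi(Q)/2$. Since $Q\le\psi(Q)+1$,
$$\Big|\sum_{i\notin\Omega}r_ih_i\Big|\le\frac{\beta\Psi}2+\frac{\beta k}4 .$$
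The loss of each example in $\Omega$ can fall by at most $B$. Consequently
$$0\le L(M_w)-L(N)\le B|\Omega|+\frac{\beta k}4-\frac{\beta\Psi}2 .$$
Thus the gain in loss is at most $Ck$, and $\sum_i\min(h_i^2,1)\le|\Omega|+\Psi\le Ck$. This proves items 1 and 2.

*Item 3.* By (5), for every $t\ge0$,
$$m\,\pi(h^2>t)\le2\,|\{i:h_i^2>t\}|+K^2 .$$
Integrate over $t\in[0,1]$ and use (3). The expectation in item 3 is at most twice the average in item 2, plus $(K^2+1)/m$. Enlarging $C$ completes the proof. ∎

## E COUNTEREXAMPLES

This appendix proves Theorem 6. In each construction we choose a network and bounded residuals $r_i$, and set $y_i=M_w(x_i)-r_i$. The first two constructions use the following test.

**Lemma 11** *Consider a relu network (2) with every $v_j=\pm1$. Suppose that:*

1. *$\sum_ir_iF(x_i)=0$ for every permitted choice $F$ of $F_0$;*
2. *$\sum_{i:\,z_j(x_i)\ge0}r_i\tilde x_i=0$ for every $j$;*
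3. *$v_jr_i\ge0$ whenever $z_j(x_i)=0$.*

*Then the network is a local minimum.*

**Proof:** By homogeneity, a nearby network can be written as $M'=F_0'+\sum_jv_ja(z_j')$, with $z'_j$ near $z_j$. At each example,
$$v_jr_i\big(a(z_j')-a(z_j)\big)\ge v_jr_i\,\mathbf 1[z_j\ge0]\,(z_j'-z_j).$$
This is an equality off the kink, and follows from item 3 on the kink. Summing gives $\sum_ir_i(M'(x_i)-M_w(x_i))\ge0$. Now apply (1). ∎

We take the three items of Theorem 6 in order.

**Proof:** *Item 1.* Let $x<x'<x''$ be the three largest inputs in $[0,1]$, and write $x'=tx+(1-t)x''$. Give them residuals $t,-1,1-t$, and give all other examples residual zero. Take $F_0=0$, $v_1=1$, and $z_1$ of slope one vanishing at $x$. Lemma 11 applies. With gate $0$, the features of this node are supported on $x',x''$ and can fit both labels exactly. The total loss falls by at least $1/2$.

*Item 2.* Take inputs $x=(x^{(1)},x^{(2)})$ uniform on $[0,1]^2$. All assertions below hold with probability tending to one.

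Choose examples $q_1,q_2$ within $0.01$ of $(\frac14,\frac12)$ and $(\frac34,\frac12)$. Let $z$ be affine with unit gradient, vanishing at both, and positive above the line through them. Let $F$ be affine with $F(q_1)=0$ and $F(q_2)=1$. Define
$$z_1=z+tF,\qquad z_2=-z+t(1-F),\qquad z_3=x^{(1)}-m^{-1/2},$$
$$M_w=a(z_1)-a(z_2)+a(z_3).$$
Take $t>0$ so small that $|M_w|\le5$ on the square, and that $z_1$ and $-z_2$ have the sign of $z$ at every other example. The only kinks are $z_1(q_1)=0$ and $z_2(q_2)=0$.

Put $b=\tilde q_1-\tilde q_2$, and give $q_1,q_2$ the residuals $1,-1$. The other residuals will be affine on each of the rectangles
$$E_0=[0,m^{-1/2}]\times[0,1],\qquad E_+=[\tfrac12,1]\times[\tfrac34,1],\qquad E_-=[\tfrac12,1]\times[0,\tfrac14],$$
and zero elsewhere.

On $E_0$, require $\sum_{x_i\in E_0}r_i\tilde x_i=-b$. Use the basis $(\sqrt m\,x^{(1)},x^{(2)},1)$. By Chebyshev's inequality, the Gram matrix of this system, divided by $\sqrt m$, converges in probability to a positive definite matrix. In this basis the right side has norm of exact order $\sqrt m$. So the residuals on $E_0$ are bounded, and $\sum_{x_i\in E_0}r_i^2\ge2c\sqrt m$ for a constant $c>0$.

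The rectangle $E_\pm$ lies in $\{\pm z>0\}$. Choose its residuals so that
$$\sum_{i:\,\pm z(x_i)>0}r_i\tilde x_i=-b .$$
These two systems have Gram matrices with eigenvalues of order $m$, and right sides $O(\sqrt m)$. Their solutions are therefore bounded.

The sums of $r_i\tilde x_i$ over $\{z_1\ge0\}$ and over $\{z_2\ge0\}$ are both $-b+b=0$. The sum over all examples is $-b$, so the sum over $\{z_3\ge0\}$ is zero too. The last coordinate of $b$ is zero, so $\sum_ir_i=0$. Lemma 11 shows that $M_w$ is a local minimum.

With gate $0$, we have $\theta_1+\theta_2=1$ at every example, including $q_1$ and $q_2$. On the data, the first cut therefore spans every affine function times $\theta_1+\theta_2-\theta_3=\mathbf 1_{E_0}$. A linear model can cancel the residuals on $E_0$ and leave the others unchanged. This lowers the total loss by at least $c\sqrt m$.

*Item 3.* Take inputs uniform on $[-1,1]^2$, and let $E$ be the negative quadrant. For a sign $\sigma=\pm1$, consider
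$$M_w=a(z),\qquad z=a(x^{(1)})+\sigma\,a(x^{(2)}).$$
All biases and the skip connection are trainable and currently zero. Almost surely, the only kinks on the data are those of the second-layer node, and they occur exactly on $E$.

Let $\mathcal H$ be spanned by the affine functions multiplied by
$$1,\qquad\mathbf 1[x^{(1)}>0,\ z>0],\qquad\mathbf 1[x^{(2)}>0,\ z>0].$$
Then $M_w\in\mathcal H$, but $\mathbf 1_E\notin\mathcal H$ as an element of $L^2$. For $\sigma=1$, this is because the four affine pieces of an element of $\mathcal H$ have alternating sum zero. For $\sigma=-1$, it is because every element is affine on $\{x^{(1)}<0\}$.

Let $r$ be the residual vector of the least squares projection of $\mathbf 1_E$ onto $\mathcal H$ on the data. By the law of large numbers, the coefficients of this projection in a fixed basis converge. Hence $r$ is bounded, and $\|r\|^2/m$ tends to a positive constant.

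Consider a nearby network with output weight $v>0$ and second-layer bias $b$. No gate changes on the data except at the kinks, where the input of the second-layer node is $b$. Modulo $\mathcal H$, the output on the data is therefore
$$v\big(b\,\mathbf 1[z>0]+a(b)\mathbf 1_E\big).$$
For $\sigma=1$ we have $\mathbf 1[z>0]=1-\mathbf 1_E$, and for $\sigma=-1$ we have $\mathbf 1[z>0]\in\mathcal H$. In both cases the output equals $v\,a(-\sigma b)\mathbf 1_E$ modulo $\mathcal H$. Its inner product with $r$ is $v\,a(-\sigma b)\|r\|^2\ge0$, while that of $M_w$ is zero. By (1), $M_w$ is a local minimum.

Let $\theta_0$ be the prescribed gate. On the data, the first cut spans $\mathcal H$ and the feature $\mathbf 1[z>0]+\theta_0\mathbf 1_E$ of the second-layer bias. Choose $\sigma=1$ if $\theta_0\ne1$, and $\sigma=-1$ otherwise. The span then contains $\mathbf 1_E$, and hence $r$. The optimal linear model fits every label, and lowers the total loss by $\|r\|^2/2\ge cm$. ∎
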